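# Any two priors are almost a matching prior pair: flexibility and rigidity under reparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching prior pair makes the posterior mean under one prior agree with the Maximum A Posteriori (MAP) estimate under the other up to $o_p(n^{-1})$. With several parameters, such a pair may fail to exist. We ask whether this failure can be intrinsic to the model, and how strongly matching restricts the priors if the parameter may be redefined slightly. For every smooth regular model on a convex parameter space of dimension $d\ge2$, we prove that *any* two priors become a matching pair after an arbitrarily small global reparameterization and a change of the first prior on a set of arbitrarily small mass. No flatness or equi-affinity is needed. In particular, every such model has a parameterization with a proper moment matching prior. The reparameterization can be made small in any Hölder norm of exponent less than one. This is sharp: under Lipschitz-small reparameterizations, both the obstruction to existence and the ratio of the priors are stable.

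***Keywords:*** Bayesian inference, Homogenization, Information geometry, Moment matching prior, Parameterization

## 1. Introduction

In a regular model, posterior means and MAP estimates differ by terms of order $n^{-1}$. Okudo and Yano (2023) determined when these terms cancel if the two estimates use different priors, and called such priors a matching prior pair. Their condition prescribes the gradient of the log ratio of the priors. It can always be integrated for a scalar parameter, but it is overdetermined in dimension $d\ge2$. They solved it in $\alpha$-affine coordinates of statistically equi-affine models, and noted that solvability depends on the parameterization. A curved model, however, need not have $\alpha$-affine coordinates for any $\alpha$.

This leaves two questions. Does every model have *some* global parameterization with a matching prior pair? If so, how far must one move from a given parameterization and given priors to find it?

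We show that on a convex parameter space of dimension $d\ge2$ one hardly needs to move at all. Fix any prior for the posterior mean and any penalty for the MAP estimate. They match for a parameter $\xi(\theta)$ that is uniformly as close to $\theta$ as desired, once the prior has been changed on a set of arbitrarily small mass (Theorem 2.1). Thus, up to total variation, every smooth prior is the moment matching prior of a parameter almost equal to $\theta$. If the Jacobian matrix of $\xi$ must also be close to the identity, this freedom disappears (Theorem 2.2).

The reason is an analogy with electrical conduction. The matching condition says that the components of $\xi$ are potentials in a medium whose conductivity is proportional to the *square* of the ratio of the priors. Thin insulating and conducting layers can give this medium any effective conductivity. Because of the square, the layers carry almost no prior mass.

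There is a body of work on priors that align Bayesian and likelihood estimates. Ghosh and Liu (2011) introduced moment matching priors, under which the posterior mean matches the maximum likelihood estimate (MLE), and found their transformation law for a scalar parameter. Tanaka (2023) gave their equation a geometric form, and Yanagimoto and Miyata (2022) compared means and modes under different priors. Sakai, Matsuda and Kubokawa (2024) met a similar integrability obstruction for bias-reducing priors. S. Yano (2026) bypassed it by replacing the posterior with the invariant law of a diffusion. We keep an ordinary posterior and vary the parameterization.

On the analytic side, local existence of harmonic coordinates is classical (DeTurck and Kazdan, 1981), and there is a global theory in the plane (Alessandrini and Nesi, 2001; Desbrun, Donaldson and Owhadi, 2009). Marino and Spagnolo (1969) approximated anisotropic media by isotropic ones. Briane, Milton and Nesi (2004) showed that Jacobians can change sign in three-dimensional composites but not in laminates. Briane, Milton and Treibergs (2013) studied which given fields are realizable by a conductivity. We use laminates, the rank-one decomposition of Nash (1954), and two-scale expansions (Bensoussan, Lions and Papanicolaou, 1978). What we add is an exact, smooth, globally invertible solution on a noncompact domain, with arbitrary drift and with a multiplier of small mass.

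Section 2 states the results and gives examples. Section 3 contains the proofs.

## 2. Matching prior pairs under reparameterization

### 2.1. Preparation

Let $y^n$ be an i.i.d. sample from a model $\{p(y;\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is open, and let $\ell_n$ be the log likelihood. Repeated indices are summed, and smooth means $C^\infty$. With $\ell=\log p$, put
$$
g_{ab}=\mathrm E_\theta[\partial_a\ell\,\partial_b\ell],\qquad 
\Gamma^{\rm e}_{abc}=\mathrm E_\theta[\partial_a\partial_b\ell\,\partial_c\ell],\qquad 
T_{abc}=\mathrm E_\theta[\partial_a\ell\,\partial_b\ell\,\partial_c\ell].
$$
We assume that these are smooth and that $g$ is positive definite, with inverse $(g^{ab})$. Let
$$
T_a=T_{abc}g^{bc},\qquad \pi_{\rm J}=(\det g)^{1/2},\qquad 
\omega_a=\partial_a\log\pi_{\rm J}+\tfrac12g^{cd}\Gamma^{\rm e}_{cda}.
$$

A *prior* is a smooth positive density with respect to $d\theta$, possibly improper. We use $\pi$ for the posterior mean and $q$ for the MAP estimate $\hat\theta_q$, which maximizes $\ell_n+\log q$. We write $r=\pi/q$.

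**Lemma 2.1** (Okudo and Yano, 2023, Lemmas 4.3 and 4.4). *Under the regularity conditions in the Supplement, a smooth function $f$ satisfies*
$$
\mathrm E_\pi[f\mid y^n]-f(\hat\theta_q)=\frac1{2n}(\mathcal Mf)(\hat\theta_{\rm MLE})+o_p(n^{-1}),
$$
*where*
$$
\mathcal Mf=g^{ab}\partial_a\partial_bf+2g^{ab}(\partial_a\log r-\omega_a)\partial_bf .
$$

A *parameterization* is a smooth diffeomorphism $\xi$ from $\Theta$ onto an open subset of $\mathbb R^d$. Its Jacobian matrix is $D\xi$. We call $(\pi,q)$ a *matching prior pair for $\xi$* if $\mathcal M\xi=0$ on $\Theta$, componentwise. When $q=1$, we call $\pi$ a *moment matching prior for $\xi$*.

For $\xi=\mathrm{id}$, this is the condition $\nabla\log r=\omega$ of Okudo and Yano. It is solvable on a ball if and only if $\omega$ is closed there, that is, $\partial_a\omega_b=\partial_b\omega_a$. For general $\xi$, it is their condition in the parameter $\xi$ for the densities
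$$
\pi_{\rm PM}=(\pi/|\det D\xi|)\circ\xi^{-1},\qquad \pi_{\rm MAP}=q\circ\xi^{-1}.
$$
Thus we transport $\pi$ as a measure and $q$ as a penalty. Neither the posterior on the model nor the distribution fitted by the MAP estimate depends on $\xi$.

We next put $\mathcal M$ in divergence form. A *positive field* is a smooth field of symmetric positive definite matrices. Given a smooth $\beta:\Theta\to\mathbb R^d$ and a symmetric matrix field $A$, define
$$
\operatorname{Div}V=\operatorname{div}V+\beta\cdot V,\qquad L_Af=\operatorname{Div}(A\nabla f).
$$
For the statistical model, take $\beta_a=T_a/2$ and $G=g^{-1}/\pi_{\rm J}$. The Levi-Civita coefficients are $\Gamma^{\rm e}_{abc}+T_{abc}/2$, so
$$
\partial_a(\pi_{\rm J}g^{ab})=-\pi_{\rm J}g^{ab}\big(g^{cd}\Gamma^{\rm e}_{cda}+T_a/2\big).
$$
Hence $\partial_aG^{ab}+\beta_aG^{ab}=-2G^{ab}\omega_a$, and therefore
$$
L_{r^2G}f=\frac{r^2}{\pi_{\rm J}}\,\mathcal Mf. \tag{1}
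$$

Finally, $\|\cdot\|_{\kappa,Q}$ denotes the supremum norm plus the $\kappa$-Hölder seminorm on a set $Q$.

### 2.2. Main results

Our first result shows that matching can always be arranged by small changes.

**Theorem 2.1.** *Let $d\ge2$, let $\Theta$ be convex, and let $\pi$ and $q$ be any priors. Let $\varepsilon,W:\Theta\to(0,\infty)$ be continuous, $\eta>0$ and $0<\kappa<1$. Then there are a smooth diffeomorphism $\xi$ of $\Theta$ onto itself and a prior $\widetilde\pi$ such that:*

1. *$(\widetilde\pi,q)$ is a matching prior pair for $\xi$;*
2. *$|\xi(\theta)-\theta|\le\varepsilon(\theta)$ on $\Theta$, and $\|\xi-\mathrm{id}\|_{\kappa,\Theta}\le\eta$;*
3. *$\displaystyle\int_{\{\widetilde\pi\ne\pi\}}(\pi+\widetilde\pi)\,W\,d\theta\le\eta$.*

With $W=1+|\theta|+1/\pi$, the two priors agree outside a set of Lebesgue measure at most $\eta$, and $\int(1+|\theta|)|\widetilde\pi-\pi|\,d\theta\le\eta$. In particular, propriety and finiteness of the prior mean are preserved.

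**Corollary 2.1.** *Let $\Theta$ be diffeomorphic to $\mathbb R^d$, with $d\ge2$. Then the model has a global parameterization in which every prior has a matching partner and the moment matching prior is proper.*

*Proof.* After a first reparameterization, $\Theta=\mathbb R^d$. Apply Theorem 2.1 with $\pi$ Gaussian, $q=1$ and $W=1+|\theta|$. This gives $\xi$ and a proper moment matching prior $\widetilde\pi$. Since $\mathcal M$ depends on the priors only through their ratio, $(\pi',\pi'/\widetilde\pi)$ matches for $\xi$ for every prior $\pi'$. ∎

**Remark 2.1.** The change of prior cannot be omitted from Theorem 2.1. A locally uniform limit of solutions of a fixed elliptic equation is again a solution. So if $\widetilde\pi=\pi$ worked for every $\varepsilon$, then $(\pi,q)$ would already match for $\theta$.

The second result shows that the range $\kappa<1$ is optimal.

**Theorem 2.2.** *Let $\Omega$ be an open ball with $\overline\Omega\subset\Theta$. There are positive constants $\delta_0,C,c_0$, depending only on the model and $\Omega$, with the following properties. Let $(\pi,q)$ be a matching prior pair for $\xi$.*

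*(a) Suppose that $\delta:=\sup_\Omega\|D\xi-I\|\le\delta_0$. Then $\omega=\nabla\log r_0$ on $\Omega$ for some positive $r_0$, which we normalize to equal one at the center. Moreover, for some $c>0$,*
$$
\|c\,\pi/q-r_0\|_{L^2(\Omega)}\le C\delta .
$$

*(b) Suppose that $\omega$ is not closed on $\Omega$. Then*
$$
\sup_\Omega|\xi-\mathrm{id}|\cdot\Big(1+\sup_\Omega|\nabla\log(\pi/q)|\Big)\ge c_0 .
$$

**Remark 2.2.** Matching concerns $n\to\infty$ with the parameterization and the priors fixed. We claim no uniformity as $\varepsilon\to0$. Part (b) shows that removing an obstruction by a displacement of size $\varepsilon$ requires a log prior ratio with slope of order at least $1/\varepsilon$, whatever construction is used.

Theorem 2.1 follows from a statement that does not involve a model.

**Proposition 2.1.** *Let $\Theta,\varepsilon,W,\eta,\kappa$ be as in Theorem 2.1. Let $\beta$ be any smooth vector field and $B$ any positive field on $\Theta$. Then there are a smooth function $m>0$ and a smooth diffeomorphism $\xi$ of $\Theta$ satisfying conclusion 2 of Theorem 2.1, such that*
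$$
L_{m^2B}\,\xi=0,\qquad \int_{\{m\ne1\}}(1+m)W\,d\theta\le\eta .
$$

*Proof of Theorem 2.1.* Apply the proposition to $B=(\pi/q)^2G$ with weight $\pi W$. Put $\widetilde\pi=m\pi$ and use (1). ∎

**Remark 2.3.** Let $\Theta$ be any open set, and let $\Theta'\Subset\Theta$ be open. Extend $B$ and $\beta$ from a neighborhood of $\overline{\Theta'}$ to $\mathbb R^d$, and apply the proposition there. This gives a parameterization of $\Theta'$ for which conclusions 1–3 hold on $\Theta'$. Convexity is needed only to treat all of $\Theta$ at once.

### 2.3. Examples

#### 2.3.1. A curved Gaussian model

Let $Y\sim N_{d+1}((\theta,f(\theta)),I)$ with $\theta\in\mathbb R^d$, where $f(\theta)=\frac12\sum_ak_a\theta_a^2$ and $0<k_1<k_2$. Then
$$
g=I+\nabla f\nabla f^\top,\qquad T_{abc}=0,\qquad 
\omega=\nabla\log\pi_{\rm J}+\tfrac12(g^{cd}\partial_c\partial_df)\nabla f .
$$
All $\alpha$-connections equal the Levi-Civita connection, which has a sectional curvature $k_1k_2\neq0$ at the origin. So no parameterization of this model is $\alpha$-affine.

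Since $g^{cd}\partial_c\partial_df=\sum_ak_a-\sum_ak_a^3\theta_a^2/(1+|\nabla f|^2)$, we have
$$
\partial_1\omega_2-\partial_2\omega_1=k_1k_2(k_2^2-k_1^2)\,\theta_1\theta_2+O(|\theta|^4).
$$
This function is real analytic, so it vanishes identically on no ball. On each ball, therefore, there is no matching prior pair for $\theta$ or for any parameter sufficiently $C^1$-close to it. Nevertheless, Theorem 2.1 gives pairs on all of $\mathbb R^d$ for parameters uniformly as close to $\theta$ as we like.

#### 2.3.2. Gaussian means and the role of the dimension

Let $Y\sim N_d(\theta,I)$ and $q=1$. The matching equation is $\operatorname{div}(\pi^2\nabla\xi^a)=0$, so the only moment matching prior for $\theta$ is flat. For $d\ge2$, Theorem 2.1 gives a moment matching prior for a nearby parameter that is proper and arbitrarily close to $N_d(0,I)$ in total variation.

This is impossible for $d=1$. If $|\xi-\mathrm{id}|\le1$, the equation gives $\pi=c\,(\xi')^{-1/2}$, and Jensen's inequality yields
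$$
\frac1{2R}\int_{-R}^R\pi\,d\theta\ \ge\ c\Big(\frac{\xi(R)-\xi(-R)}{2R}\Big)^{-1/2}\ge\ c\,(1+1/R)^{-1/2}.
$$
Hence $\pi$ is improper. The hypothesis $d\ge2$ in Theorem 2.1 is thus necessary.

## 3. Proofs

We write $x$ for $\theta$. For a positive function $m$, put
$$
\mathcal E_W(m)=\int_{\{m\ne1\}}(1+m)W\,dx,\qquad \mathcal E=\mathcal E_1 .
$$
Splitting the integral according to whether $m_2=1$ gives
$$
\mathcal E_W(m_1m_2)\le\mathcal E_W(m_1)+\mathcal E(m_2)\sup_{\{m_2\ne1\}}(1+m_1)W. \tag{2}
$$

We use three standard facts from Gilbarg and Trudinger (2001). Here $U$ is a smooth bounded domain and $A$ is a positive field on $\overline U$.

- **(E1)** The Dirichlet problem for $L_A$ with smooth data has a unique solution in $C^\infty(\overline U)$. Solutions of a fixed equation $L_Aw=0$ on an open set that tend to zero uniformly do so with all derivatives on compact subsets (Chapter 6).
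- **(E2)** If $w=0$ on $\partial U$, then $\sup|w|\le C\sup|L_Aw|$. The constant depends only on $U$, $\sup|\beta|$ and the eigenvalue bounds of $A$ (Theorem 8.16).
- **(E3)** On a ball with center $x$ and radius $\varrho$, we have $|\nabla w(x)|\le C(\varrho^{-1}\sup|w|+\varrho\sup|L_Aw|)$. The constant depends only on $d$, the eigenvalue bounds of $A$, and bounds for $\varrho|DA|$ and $\varrho|\beta|$ (Theorem 8.32, rescaled).

### Proof of Proposition 2.1

The proof rests on two lemmas, which are proved afterwards. The first replaces a coefficient $A$ by a scalar multiple of a prescribed coefficient $B$.

**Lemma 3.1.** *Let $d\ge2$. Let $U$ be a smooth bounded domain, $O\Subset U$ open, and $Q\subset U$ compact and convex. Let $A,B$ be positive fields on $\overline U$ with $\operatorname{supp}(A-B)\subset O$. Suppose that $u\in C^\infty(\overline U;\mathbb R^d)$ satisfies $L_Au=0$, with $\det Du>0$ on $Q$.*

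*Then for every $\delta>0$ there are $m>0$ and $\widetilde u$, both smooth on $\overline U$, such that $m=1$ outside $O$ and*
$$
L_{m^2B}\widetilde u=0,\qquad \det D\widetilde u>0\ \text{ on }Q,\qquad \|\widetilde u-u\|_{\kappa,Q}<\delta,\qquad\mathcal E(m)<\delta .
$$

The second removes an error without changing the coefficient on a given region.

**Lemma 3.2.** *Let $d\ge2$ and let $\Theta$ be convex. Let $u$ be a smooth diffeomorphism of $\Theta$ with $\det Du>0$, and let $H\subset\Theta$ be compact and convex, possibly empty. If a smooth $F:\Theta\to\mathbb R^d$ vanishes near $u^{-1}(H)$, then $L_Su=F$ for some smooth positive semidefinite field $S$ that vanishes near $u^{-1}(H)$.*

We may assume that $\varepsilon(x)\le\min\{1,\frac12\operatorname{dist}(x,\partial\Theta)\}$. Then the following holds.

$(*)$ *A smooth map $u$ on $\Theta$ with $|u-\mathrm{id}|\le\varepsilon$ and $\det Du>0$ is a diffeomorphism of $\Theta$.*

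Indeed, $u$ maps $\Theta$ into itself and is proper. It is therefore a covering of the simply connected set $\Theta$.

**Step 1: The induction.** Take compact sets $\emptyset=K_0\subset K_1\subset\cdots$ in $\Theta$ whose interiors cover $\Theta$. We construct smooth functions $m_k>0$, positive fields $A_k$, and diffeomorphisms $u_k$ of $\Theta$ equal to the identity outside a compact set, such that
$$
L_{A_k}u_k=0\ \text{ on }\Theta,\qquad A_k=m_k^2B\ \text{ near }K_k. \tag{3}
$$
Writing $\epsilon_k=2^{-k-1}$, we also require
$$
\begin{gathered}
|u_{k+1}-u_k|\le\epsilon_k\varepsilon,\qquad \|u_{k+1}-u_k\|_{\kappa,\Theta}\le\epsilon_k\eta,\qquad 
\mathcal E_W(m_{k+1})\le\mathcal E_W(m_k)+\epsilon_k\eta,\\
\|u_{k+1}-u_k\|_{C^k(K_k)}\le\epsilon_k,\\
m_{k+1}=m_k\quad\text{and}\quad\det Du_{k+1}\ge(1-\epsilon_k)\det Du_k\quad\text{on }K_k .
\end{gathered}\tag{4}
$$
Start with $m_0=1$, $u_0=\mathrm{id}$ and $A_0=I+S$. Here $S$ solves $L_S\,\mathrm{id}=-L_I\,\mathrm{id}$ and comes from Lemma 3.2 with $H=\emptyset$.

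**Step 2: From $k$ to $k+1$.** Choose $\zeta\in C_c^\infty(\Theta;[0,1])$ equal to one near $K_{k+1}$, and put
$$
B'=\zeta m_k^2B+(1-\zeta)A_k .
$$
The support of $A_k-B'$ is compact and misses $K_k$. Choose, in this order:

- an open set $O\Subset\Theta\setminus K_k$ containing this support;
- a compact convex $H\subset\Theta$ whose interior contains $\overline O$, $K_{k+1}$, $u_k(K_{k+1})$ and $\operatorname{supp}(u_k-\mathrm{id})$;
- a function $\psi\in C_c^\infty(\Theta)$ equal to one near $H$;
- a compact convex $Q$ and a smooth domain $U$ with $\operatorname{supp}\psi\subset\operatorname{int}Q$ and $Q\subset U\Subset\Theta$.

Apply Lemma 3.1 to $A_k,B',u_k$, extend $m$ by one, and set
$$
m_{k+1}=m_km,\qquad u_{k+1}=u_k+\psi(\widetilde u-u_k).
$$

Let $Z=\operatorname{supp}\psi\cap\operatorname{supp}(1-\psi)$. This compact set misses $H$. On $\operatorname{int}Q\setminus\overline O$ we have $L_{A_k}(\widetilde u-u_k)=0$. By (E1), $\widetilde u-u_k$ tends to zero with all derivatives on $K_k\cup Z$ as $\delta\to0$. Together with (2), this gives (4) for small $\delta$. Since $u_k=\mathrm{id}$ near $Z$, for small $\delta$ we also have
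$$
\det Du_{k+1}>0\ \text{ on }Z,\qquad u_{k+1}(Z)\cap H=\emptyset,\qquad u_{k+1}(K_{k+1})\subset H .
$$

Near a point outside $Z$, either $\psi=1$ and $u_{k+1}=\widetilde u$, or $\psi=0$, $u_{k+1}=u_k$ and $m^2B'=A_k$. Thus $\det Du_{k+1}>0$ everywhere, and $u_{k+1}$ is a diffeomorphism by $(*)$. For the same reason, $F=-L_{m^2B'}u_{k+1}$ is supported in $Z$.

Lemma 3.2 now gives $S\ge0$, vanishing near $K_{k+1}$, with $L_Su_{k+1}=F$. The field $A_{k+1}=m^2B'+S$ satisfies (3).

**Step 3: The limit.** By (4), the functions $m_k$ stabilize on each compact set to a smooth $m>0$. The maps $u_k$ converge locally with all derivatives to a map $\xi$ satisfying conclusion 2 of Theorem 2.1. Since $\prod_k(1-\epsilon_k)>0$, we have $\det D\xi>0$, so $\xi$ is a diffeomorphism by $(*)$. Passing to the limit in (3) gives $L_{m^2B}\xi=0$. Fatou's lemma gives $\mathcal E_W(m)\le\eta$. ∎

### Proof of Lemma 3.1

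Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\langle\cdot\rangle$ denote the mean over $t\in\mathbb T$. For a function $s(x,t)$ and a fixed vector $\nu\ne0$, write $s_\lambda(x)=s(x,\lambda\nu\cdot x)$. We need two lemmas on a single family of layers, whose proofs follow this one.

**Lemma 3.3.** *Let $U,Q$ be as in Lemma 3.1, and let $B$ be a positive field on $\overline U$. Let $s>0$ be smooth on $\overline U\times\mathbb T$ and equal to one for $x$ near $\partial U$. Put $P=\langle s\rangle$ and $R=\langle1/s\rangle$, and define a positive field $A$ by*
$$
A^{-1}=\frac1P\Big\{B^{-1}+(PR-1)\frac{\nu\nu^\top}{\nu^\top B\nu}\Big\}. \tag{5}
$$
*Suppose that $u\in C^\infty(\overline U;\mathbb R^d)$ satisfies $L_Au=0$, with $\det Du>0$ on $Q$. Let $u_\lambda$ solve $L_{s_\lambda B}u_\lambda=0$ with $u_\lambda=u$ on $\partial U$. Then $\|u_\lambda-u\|_{\kappa,Q}\to0$ as $\lambda\to\infty$, and $\det Du_\lambda>0$ on $Q$ for large $\lambda$.*

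**Lemma 3.4.** *Let $0\le z\in C_c^\infty(U)$, $\gamma\in C^\infty(\overline U;(0,1))$ and $\delta>0$. There is a smooth $s>0$ on $\overline U\times\mathbb T$, equal to one wherever $z(x)=0$, such that*
$$
\langle s\rangle=(1+z^2)^\gamma,\qquad\langle1/s\rangle=(1+z^2)^{1-\gamma},\qquad
\limsup_{\lambda\to\infty}\mathcal E(\sqrt{s_\lambda})<\delta .
$$

**Step 1: A finite chain from $B$ to $A$.** Choose $\zeta\in C_c^\infty(O;[0,1])$ equal to one on $\operatorname{supp}(A-B)$. For a large constant $M$, put
$$
\mu=1+M\zeta^2,\qquad E=(1+M)A^{-1}-B^{-1},\qquad
\gamma=\Big\{d+\frac{\log\det(BA^{-1})}{\log(1+M)}\Big\}^{-1}.
$$
Then $E$ is a positive field, and $0<\gamma<1$ because $d\ge2$. At every point either $\zeta=1$ or $A=B$. In both cases,
$$
B^{-1}+\zeta^2E=\mu A^{-1},\qquad\{\mu^d\det(BA^{-1})\}^\gamma=\mu. \tag{6}
$$

Following Nash, write $E=\sum_{j=1}^Ne_j^2\nu_j\nu_j^\top$ with constant vectors $\nu_j\ne0$ and smooth functions $e_j\ge0$. To obtain this, take a basis of the symmetric matrices of the form $\{v_iv_i^\top\}$. Its sum is positive definite, so a congruence turns it into a basis of the same form whose sum is $E(x_0)$. The coefficients of $E(x)$ in the new basis are positive near $x_0$. Patch these representations using finitely many smooth $\varphi_l\ge0$ with $\sum_l\varphi_l^2=1$ on $\overline U$.

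Define
$$
h_j=B^{-1}+\zeta^2\sum_{i\le j}e_i^2\nu_i\nu_i^\top,\qquad
z_j=\zeta e_j\,(\nu_j^\top h_{j-1}^{-1}\nu_j)^{1/2},\qquad
B_j=\Big(\frac{\det h_j}{\det h_0}\Big)^\gamma h_j^{-1}.
$$
Then $B_0=B$, and $B_N=A$ by (6). Also $\det h_j=(1+z_j^2)\det h_{j-1}$. Substitution shows that (5) holds with $(A,B,\nu)$ replaced by $(B_j,B_{j-1},\nu_j)$ and with
$$
P=(1+z_j^2)^\gamma,\qquad R=(1+z_j^2)^{1-\gamma}.
$$

**Step 2: Descending the chain.** Start with $m_{(N)}=1$ and $u_{(N)}=u$. Suppose that $m_{(j)}=1$ outside $O$, that $L_{m_{(j)}^2B_j}u_{(j)}=0$, and that $\det Du_{(j)}>0$ on $Q$.

Relation (5) is preserved when $A$ and $B$ are multiplied by the same positive function. We may therefore take $s$ from Lemma 3.4 with $z=z_j$, and apply Lemma 3.3 to the fields $m_{(j)}^2B_j$ and $m_{(j)}^2B_{j-1}$. Put $m_{(j-1)}=m_{(j)}\sqrt{s_\lambda}$, and let $u_{(j-1)}$ be the resulting solution.

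Choose first the tolerance in Lemma 3.4 small, and then $\lambda$ large. Using (2), we obtain $\det Du_{(j-1)}>0$ on $Q$ and
$$
\mathcal E(m_{(j-1)})<\mathcal E(m_{(j)})+\delta/N,\qquad\|u_{(j-1)}-u_{(j)}\|_{\kappa,Q}<\delta/N .
$$
After $N$ steps, $m=m_{(0)}$ and $\widetilde u=u_{(0)}$ have the required properties. ∎

### Proof of Lemma 3.3

**Step 1: Two-scale expansion.** Put $b=\nu^\top B\nu$ and $X=B\nu/b$. Inverting (5) gives
$$
A=PB+(R^{-1}-P)B\nu X^\top .
$$
For a smooth $V(x,t)$, we have $L_{s_\lambda B}V_\lambda=(\lambda^2\mathcal L_0V+\lambda\mathcal L_1V+\mathcal L_2V)_\lambda$, where
$$
\begin{aligned}
\mathcal L_0V&=b\,\partial_t(s\,\partial_tV),\\
\mathcal L_1V&=\partial_t(s\,\nu^\top B\nabla_xV)+\operatorname{Div}_x(sB\nu\,\partial_tV),\\
\mathcal L_2V&=\operatorname{Div}_x(sB\nabla_xV).
\end{aligned}
$$
If $\langle F\rangle=0$, two integrations in $t$ show that $\mathcal L_0V=F$ has a unique periodic solution of mean zero. It is smooth in $(x,t)$, and we denote it by $\mathcal L_0^{-1}F$.

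Let $\chi$ be the periodic function of mean zero with $1+\partial_t\chi=1/(Rs)$. For $v=v(x)$, put $\mathcal Cv=\chi\,X\cdot\nabla v$. Since $s(1+\partial_t\chi)$ is independent of $t$ and $\langle s\,\partial_t\chi\rangle=R^{-1}-P$,
$$
\mathcal L_0\mathcal Cv+\mathcal L_1v=0,\qquad\langle\mathcal L_1\mathcal Cv+\mathcal L_2v\rangle=L_Av. \tag{7}
$$

We work componentwise. By (7) and $L_Au=0$, we may define $Y=-\mathcal L_0^{-1}(\mathcal L_1\mathcal Cu+\mathcal L_2u)$. By (E1), let $v$ solve
$$
L_Av=-\langle\mathcal L_1Y+\mathcal L_2\mathcal Cu\rangle\ \text{ in }U,\qquad v=0\ \text{ on }\partial U .
$$
Set
$$
V_1=\mathcal Cu+v,\qquad V_2=Y+\mathcal Cv,\qquad V_3=-\mathcal L_0^{-1}(\mathcal L_1V_2+\mathcal L_2V_1).
$$
The last argument has mean zero by (7) and the choice of $v$. Consider
$$
w=u_\lambda-u-\sum_{j=1}^3\lambda^{-j}V_j(x,\lambda\nu\cdot x).
$$
In $L_{s_\lambda B}w$, the terms of orders $\lambda^2,\lambda,1,\lambda^{-1}$ vanish by construction. Hence $\sup|L_{s_\lambda B}w|=O(\lambda^{-2})$.

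**Step 2: The remainder and the Jacobian.** Near $\partial U$ we have $s=1$ and $\chi=0$. There the argument of $\mathcal L_0^{-1}$ in $Y$ is independent of $t$ and has mean zero, so $Y=0$. The same reasoning then gives $V_3=0$. Thus $w=0$ on $\partial U$.

The eigenvalue bounds of $s_\lambda B$ do not depend on $\lambda$, so (E2) gives $\sup|w|=O(\lambda^{-2})$. Then (E3) with $\varrho=1/\lambda$ gives $\sup_Q|Dw|=O(\lambda^{-1})$. Uniformly on $Q$, therefore,
$$
u_\lambda=u+O(\lambda^{-1}),\qquad Du_\lambda=Du\,\{I+(\partial_t\chi)_\lambda X\nu^\top\}+O(\lambda^{-1}).
$$
Interpolation on the convex set $Q$ yields $\|u_\lambda-u\|_{\kappa,Q}=O(\lambda^{\kappa-1})$. Since $\nu\cdot X=1$,
$$
\det Du_\lambda=\frac{\det Du}{Rs_\lambda}+O(\lambda^{-1}),
$$
which is positive on $Q$ for large $\lambda$. ∎

### Proof of Lemma 3.4

**Step 1: Two thin layers.** Fix $0<\iota<1/2$, and take $\varphi\in C_c^\infty((-1,1);[0,1])$ with $\varphi(0)=1$. Put
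$$
\rho=1+z^2+\varphi(z/\iota)>1,\qquad P_0=\rho^\gamma>1,\qquad R_0=\rho^{1-\gamma}>1 .
$$
Let $\phi_1,\phi_2\ge0$ be smooth functions on $\mathbb T$ of mean one. Choose them to be translates of each other, supported in disjoint arcs of length $\iota$. For $\alpha_1,\alpha_2>0$, the function $s_0=(1+\alpha_1\phi_1)/(1+\alpha_2\phi_2)$ satisfies
$$
\langle s_0\rangle=1+\alpha_1-\Psi(\alpha_2),\qquad
\langle1/s_0\rangle=1+\alpha_2-\Psi(\alpha_1),\qquad
\Psi(\alpha)=\Big\langle\frac{\alpha\phi_1}{1+\alpha\phi_1}\Big\rangle .
$$
For $\alpha>0$ we have $0<\Psi<1$ and $0<\Psi'<1$. Hence
$$
(\alpha_1,\alpha_2)\mapsto\big(P_0-1+\Psi(\alpha_2),\ R_0-1+\Psi(\alpha_1)\big)
$$
is a contraction of $[P_0-1,P_0]\times[R_0-1,R_0]$ into its interior. Its fixed point is smooth in $x$ by the implicit function theorem. With this choice, $\langle s_0\rangle=P_0$ and $\langle1/s_0\rangle=R_0$.

**Step 2: Switching the layers off.** Let $f=\log s_0$, which is nonconstant in $t$ for every $x$. For $\tau\in\mathbb R$,
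$$
\langle s_0^\tau\rangle\langle s_0^{-\tau}\rangle-1
=\iint\big[\cosh\big(\tau\{f(x,t)-f(x,t')\}\big)-1\big]\,dt\,dt'
=:\tau^2\Lambda(x,\tau).
$$
The function $\Lambda$ is smooth, positive, even in $\tau$ and nondecreasing in $|\tau|$. So $\tau\mapsto\tau\sqrt{\Lambda(x,\tau)}$ is a diffeomorphism of $\mathbb R$, and the equation $\tau\sqrt\Lambda=z(x)$ defines a smooth function $\tau(x)$. Put
$$
s=(1+z^2)^\gamma\,s_0^{\tau}/\langle s_0^{\tau}\rangle .
$$
This function has the two required means. Where $z=0$, we have $\tau=0$ and $s=1$. Where $z\ge\iota$, we have $\tau=1$ and $s=s_0$, so $s=1$ outside the two arcs.

**Step 3: The mass.** Let $N_\lambda=\{s_\lambda\ne1\}$. By the Riemann–Lebesgue lemma,
$$
\limsup_{\lambda\to\infty}|N_\lambda|\le|\{0<z<\iota\}|+2\iota|U|,\qquad
\int_Us_\lambda\to\int_U(1+z^2)^\gamma .
$$
The first bound tends to zero with $\iota$, and the second limit does not depend on $\iota$. By the Cauchy–Schwarz inequality,
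$$
\mathcal E(\sqrt{s_\lambda})\le|N_\lambda|+|N_\lambda|^{1/2}\Big(\int_Us_\lambda\Big)^{1/2}.
$$
Taking $\iota$ small finishes the proof. ∎

### Proof of Lemma 3.2

**Step 1: Reductions.** Put $y=u(x)$, $J=\det Du$, $\widetilde S=Du\,S\,Du^\top/J$ and $\widetilde\beta=(Du)^{-\top}\beta$. The change of variables formula for the divergence gives
$$
L_Su^j=J\,\big(\partial_{y^i}\widetilde S^{ij}+\widetilde\beta_i\widetilde S^{ij}\big).
$$
Since $\beta$ is arbitrary, we may assume that $u=\mathrm{id}$.

Take compact convex sets $H=H_0\subset H_1\subset\cdots$ exhausting $\Theta$, each contained in the interior of the next. Let $\chi_0=0$, and for $l\ge1$ let $\chi_l\in C_c^\infty(\Theta)$ equal one near $H_l$. Then
$$
F=\sum_{l\ge0}(\chi_{l+1}-\chi_l)F,
$$
and the $l$th term has compact support disjoint from $H_l$. If we solve for each term with a field vanishing near $H_l$, the sum of these fields is locally finite and vanishes near $H$. So we may assume that $F$ has compact support.

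A point $x_0\notin H$ is strictly separated from $H$ by a hyperplane. As $d\ge2$, some line through $x_0$ misses $H$, and by compactness so do all nearby lines. Thus there are a ball $\Omega\Subset\Theta$ centered at $x_0$ and a basis of unit vectors $e$ such that each tube $\overline\Omega+\mathbb Re$ misses $H$. By a finite partition of unity, it suffices to treat $F=fe$ with $f\in C_c^\infty(\Omega)$.

**Step 2: Integration along a tube.** Choose orthonormal coordinates $x=(x_1,x')$ with $x_0=0$ and $e=(1,0,\dots,0)$. On $\Theta\cap(\Omega+\mathbb Re)$, convexity allows us to define
$$
\Phi(x)=\int_0^{x_1}\beta_1(t,x')\,dt,\qquad
\sigma(x)=\exp\{-\Phi(x)\}\Big[\varphi(x')+\int_0^{x_1}\exp\{\Phi(t,x')\}f(t,x')\,dt\Big].
$$
The last integral is bounded, and it vanishes unless $x'$ lies in the projection of $\operatorname{supp}f$. We can therefore choose a smooth $\varphi\ge0$, compactly supported in the cross-section of the tube, such that $\sigma\ge0$.

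Extend $\sigma$ by zero. It is smooth on $\Theta$, vanishes near $H$, and satisfies $\partial_1\sigma+\beta_1\sigma=f$. Hence $S=\sigma ee^\top$ is the required field. ∎

### Proof of Theorem 2.2

Here $\beta_a=T_a/2$, and all constants depend only on the model and $\Omega$.

**Part (a).** Put $w=r^2$, $v=\xi-\mathrm{id}$ and $\mathcal Pw=\nabla w-2w\omega$. By (1),
$$
G\,\mathcal Pw=L_{wG}\,\mathrm{id}=-L_{wG}v .
$$
For $\phi\in C_c^\infty(\Omega;\mathbb R^d)$ and $\psi=G^{-1}\phi$, integration by parts gives
$$
\int_\Omega\phi\cdot\mathcal Pw=\int_\Omega w\,(\nabla\psi_a-\psi_a\beta)\cdot G\nabla v^a .
$$
Consequently,
$$
\|\mathcal Pw\|_{H^{-1}}\le C\delta\|w\|_{L^2}. \tag{8}
$$

The inequality of Nečas (1966) states that, on a bounded Lipschitz domain, every $f\in L^2$ satisfies $\|f\|_{L^2}\le C(\|\nabla f\|_{H^{-1}}+\|f\|_{H^{-1}})$. Since $\omega$ is smooth on $\overline\Omega$, the same holds with $\mathcal P$ in place of $\nabla$. It follows that
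$$
\operatorname{dist}_{L^2}(f,\ker\mathcal P)\le C\|\mathcal Pf\|_{H^{-1}}. \tag{9}
$$
Otherwise there would be unit vectors $f_k\perp\ker\mathcal P$ with $\mathcal Pf_k\to0$. A subsequence converges in $H^{-1}$ by compactness, and hence in $L^2$ by the inequality. Its limit would be a unit vector that lies in $\ker\mathcal P$ and is orthogonal to it.

By (8) and (9), $\operatorname{dist}_{L^2}(w,\ker\mathcal P)\le C_1\delta\|w\|_{L^2}$. Take $\delta_0=1/(2C_1)$. Then $\ker\mathcal P\ne\{0\}$. A nonzero element of this kernel is smooth, and it has no zeros by uniqueness for linear differential equations along segments. Therefore $\omega=\nabla\log r_0$ and $\ker\mathcal P=\mathbb Rr_0^2$.

The orthogonal projection of $w>0$ onto the kernel is a positive multiple of $r_0^2$. After multiplying $r$ by a constant $c>0$, it equals $r_0^2$. Then $\|w\|_{L^2}\le2\|r_0^2\|_{L^2}$, and so $\|w-r_0^2\|_{L^2}\le C\delta$. Finally, $|r-r_0|\le|w-r_0^2|/r_0$, and $r_0$ is bounded away from zero on $\Omega$.

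**Part (b).** Fix a ball $\Omega'\Subset\Omega$ on which $\omega$ is not closed. Put
$$
\epsilon=\sup_\Omega|v|,\qquad M=1+\sup_\Omega|\nabla\log r|,\qquad
\varrho_0=\min\{1,\operatorname{dist}(\Omega',\partial\Omega)\}.
$$
We have $\epsilon>0$, because no pair matches for $\theta$ on $\Omega$. We may assume that $\epsilon M\le1$.

The operator $\mathcal M$ has the form $L_{g^{-1}}$ with $\beta$ replaced by a vector field bounded by $CM$. Also $|\mathcal Mv|=|\mathcal M\,\mathrm{id}|\le CM$. Apply (E3) with $\varrho=\varrho_0\sqrt{\epsilon/M}\le\varrho_0/M$. This gives
$$
\sup_{\Omega'}\|D\xi-I\|\le C(\epsilon/\varrho+\varrho M)\le C'\sqrt{\epsilon M}.
$$
By part (a), the left side exceeds the constant $\delta_0$ belonging to $\Omega'$. Hence $\epsilon M$ is bounded below by a positive constant. ∎

## Supplement: Regularity conditions

Theorems 2.1 and 2.2 concern the equation $\mathcal M\xi=0$ and use only the smoothness assumed in Section 2.1. For the expansion in Lemma 2.1 at a true value $\theta_0$, we assume the following usual conditions for Laplace's method.

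- **R1.** The log density is smooth in $\theta$. Its derivatives up to order five have square-integrable envelopes near $\theta_0$, and the Bartlett identities hold up to order three.
- **R2.** For each neighborhood $V$ of $\theta_0$ there is $c>0$ such that $\sup_{\theta\notin V}\{\ell_n(\theta)-\ell_n(\theta_0)\}\le-cn$ with probability tending to one.
- **R3.** The estimate $\hat\theta_q$ is consistent. For each such $V$, the integral $\int_{\Theta\setminus V}(1+|f|)\exp\{\ell_n-\ell_n(\theta_0)\}\,\pi\,d\theta$ is $O_p(e^{-cn})$ for some $c>0$.

Given R2, condition R3 holds whenever $q$ is bounded and $\int(1+|f|)\pi\,d\theta<\infty$.

Our construction preserves these conditions. Take $\varepsilon\le1$ and $W\ge1+|\theta|$ in Theorem 2.1. Then $|\xi|\le1+|\theta|$ and $\int(1+|\xi|)|\widetilde\pi-\pi|\,d\theta<\infty$. By R2, condition R3 passes from $(\pi,f=\theta)$ to $(\widetilde\pi,f=\xi)$. Thus, at every $\theta_0$ where the original problem is regular,
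$$
\mathrm E_{\widetilde\pi}[\xi\mid y^n]=\xi(\hat\theta_q)+o_p(n^{-1}).
$$
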